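\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cplx}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
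\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tG}{\widetilde{\mathbf{G}}}
\newcommand{\LTI}{\textsf{LTI}}
\newcommand{\LQO}{\textsf{LQO}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}

\title[The quadratic-output gain bound as a linear estimate]
{The $L_2$-$L_2$-gain bound for stable quadratic output systems as a linear
$\mathcal{H}_\infty$ estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an asymptotically stable linear system with zero initial state and an output
quadratic in the state, Hillebrecht bounded the $L_2$-$L_2$ gain by norms of the
bivariate transfer function along anti-diagonals. We give a short proof of this
theorem, with the same hypotheses and constant. The output is a linear
time-invariant function of the lagged products $u(t)u(t-r)^{\mathsf T}$ of the
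input, and the theorem is the usual $\mathcal{H}_\infty$ estimate for this linear
map. No further inequality is needed, and neither is the associated transform.
The same representation gives Hillebrecht's Sylvester-equation formula without
partial fractions or residues. It also gives her bound for additional output
terms bilinear in state and input, with the constant for these terms divided
by~$\sqrt2$.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns linear quadratic-output (\LQO) systems
\begin{equation}\label{eq:full}
  \Sigma\;\left\{\;
  \begin{aligned}
    \dot x(t)&=\bA x(t)+\bB u(t),\qquad x(0)=0,\\
    y_j(t)&=\bigl(\bC x(t)+\bD u(t)\bigr)_j+x(t)^\T\bM_jx(t)+u(t)^\T\bR_jx(t),
    \qquad j=1,\dots,p.
  \end{aligned}\right.
\end{equation}
Throughout, $\bA\in\R^{n\times n}$ is Hurwitz, $\bB\in\R^{n\times m}$,
$\bC\in\R^{p\times n}$, $\bD\in\R^{p\times m}$, $\bR_j\in\R^{m\times n}$, and
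$u\in L_2([0,\infty),\R^m)$. The matrices $\bM_j\in\R^{n\times n}$ are taken to
be symmetric, since only their symmetric parts affect $y$. Outputs of this kind
describe energies and running costs. Terms quadratic in $u$ are excluded because
they do not map $L_2$ into $L_2$; see \cite[Sec.~5]{Hil26}.

If the output is linear, $\Sigma$ is a linear time-invariant (\LTI) system, and
its $L_2$-$L_2$ gain is the $\Hinf$-norm of its transfer function
\cite{ZhoDG96}. For quadratic outputs, Benner, Goyal and Pontes Duff
\cite{BenGD22} estimated the peak of $y$ through Gramians. Hillebrecht
\cite[Thm.~2.1]{Hil26} obtained an estimate for the $L_2$-norm of the terms
$x^\T\bM_jx$. It is expressed through the bivariate transfer functions
\begin{equation}\label{eq:tf}
  \tG_j(s_1,s_2)\coloneqq\bG(s_2)^\T\bM_j\bG(s_1),
  \qquad \bG(s)\coloneqq(s\bI-\bA)^{-1}\bB,
\end{equation}
on the anti-diagonals $s_1+s_2=\iu\omega$ of $\iu\R\times\iu\R$, and we restate
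it as Theorem~\ref{thm:main}.

The proof in \cite{Hil26} has three stages. The associated transform
\cite{CheC73} first expresses the spectrum of $y$ through that of an auxiliary
bivariate output. The norm of $y$ is then bounded by $L_1$-norms of the
bivariate spectrum along anti-diagonals. Lastly, the Cauchy--Schwarz and
H\"older inequalities separate the transfer function from a double integral of
the input spectrum, which is evaluated. The last two stages are an instance of a
standard estimate for weighted convolutions, recorded by Tao
\cite[Lem.~3.9]{Tao01}. We know of no earlier proof along other lines.

We replace these stages by a reduction to the linear case. The signal
$x^\T\bM_jx$ is the output of an \LTI\ system with one input channel
$u(t)u(t-r)^\T$ for each lag $r$. The new input has norm exactly
$\norm{u}_{L_2}^2$, and the new system has exactly Hillebrecht's constant as its
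$\Hinf$-norm. The part of the proof that concerns quadratic outputs therefore
consists of three identities, each obtained by shifting an integration variable.

The change of variables is classical. Time differences are the arguments of the
regular Volterra kernel \cite[Ch.~1]{Rug81}, and the diagonal coordinate
representation of Raz and Van Veen \cite{RazV98} writes a discrete Volterra
filter as a bank of linear filters driven by lagged products. The norm identity
for such products underlies the orthogonality relations of time-frequency
analysis \cite[Ch.~3]{Gro01}. What we add is the observation that, in these
coordinates, the bound of \cite{Hil26} is the linear gain bound and its
Sylvester formula is a consequence of the semigroup law.

Section~\ref{sec:main} contains the complete proof of the main theorem.
Sections~\ref{sec:sylvester} and~\ref{sec:full} reuse its construction to obtain
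Theorems~3.3, 4.1 and~6.1 of \cite{Hil26}. An example follows in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\smallskip
\noindent\textbf{Notation.}
We write $\norm{\cdot}_2$ for the Euclidean or spectral norm and
$\norm{\cdot}_F$ for the Frobenius norm. Integrals without limits run over $\R$.
Set $g(t)\coloneqq\e^{\bA t}\bB$ for $t\ge0$, and extend $g,u,x,y$ by zero to
$t<0$. Then $g\in L_1\cap L_2$, and
\[
  x(t)=\int g(\tau)u(t-\tau)\dd\tau,\qquad
  \bG(\iu\omega)=\int\e^{-\iu\omega t}g(t)\dd t.
\]
The Fourier transforms of $h,v,y$ in time, normalized in the same way, are
$H(\omega),V(\omega),Y(\omega)$. Functions of the lag $r$ belong to the Hilbert
space $\K\coloneqq L_2(\R,\Cplx^{m\times m})$, on which we use the norm and the
bilinear pairing
\[
  \norm{f}_\K^2\coloneqq\int\norm{f(r)}_F^2\dd r,\qquad
  [f,w]\coloneqq\int\tr\bigl(f(r)^\T w(r)\bigr)\dd r.
\]
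Note that $\tr(F^\T ab^\T)=a^\T Fb$ and
$\norm{ab^\T}_F=\norm{a}_2\norm{b}_2$ for a matrix $F$ and vectors $a,b$.

\section{\texorpdfstring{$L_2$-$L_2$}{L2-L2}-gain bound for outputs quadratic in the state}
\label{sec:main}

Here we keep only the terms of \eqref{eq:full} that are quadratic in $x$:
\begin{equation}\label{eq:quad}
  \Sigma_{\bM}\;\left\{\;
  \begin{aligned}
    \dot x(t)&=\bA x(t)+\bB u(t),\qquad x(0)=0,\\
    y_j(t)&=x(t)^\T\bM_jx(t),\qquad j=1,\dots,p.
  \end{aligned}\right.
\end{equation}
The next statement is \cite[Thm.~2.1]{Hil26}, where the Frobenius norm of
$\tG_j$ is written as the Euclidean norm of its vectorization.

\begin{theorem}[Hillebrecht]\label{thm:main}
Let $\bA$ be Hurwitz. For every $u\in L_2([0,\infty),\R^m)$, the output of
\eqref{eq:quad} satisfies
\begin{equation}\label{eq:bound}
  \norm{y}_{L_2}^2\le\sum_{j=1}^p\gamma_j^2\,\norm{u}_{L_2}^4,
  \qquad
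  \gamma_j^2\coloneqq\sup_{\omega\in\R}\frac1{2\pi}
  \int\norm{\tG_j(\iu\sigma,\iu\omega-\iu\sigma)}_F^2\dd\sigma.
\end{equation}
\end{theorem}

The only auxiliary result is the textbook $\Hinf$ estimate for \LTI\ systems.
Its usual proof does not depend on the number of input channels, and we include
it.

\begin{lemma}\label{lem:linear}
For $h\in L_1(\R,\K)$ and $v\in L_2(\R,\K)$, the convolution
$y(t)=\int[h(\tau),v(t-\tau)]\dd\tau$ satisfies
$\norm{y}_{L_2}\le\sup_{\omega}\norm{H(\omega)}_\K\,\norm{v}_{L_2}$.
\end{lemma}

\begin{proof}
The map $v\mapsto y$ is continuous in the $L_2$-norms by Young's inequality, so
we may assume that $v$ is also integrable. Then $Y(\omega)=[H(\omega),V(\omega)]$
by Fubini's theorem, whence
$|Y(\omega)|\le\norm{H(\omega)}_\K\norm{V(\omega)}_\K$. Square, integrate, and
apply Parseval's theorem to $y$ and to the coordinates of $v$ in an orthonormal
basis of $\K$.
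\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define a $\K$-valued input and impulse response by
\begin{equation}\label{eq:lift}
  v(t)(r)\coloneqq u(t)u(t-r)^\T,\qquad
  h_j(t)(r)\coloneqq g(t)^\T\bM_j\,g(t+r).
\end{equation}
Since $\norm{h_j(t)}_\K\le\norm{g(t)^\T\bM_j}_F\norm{g}_{L_2}$, we have
$h_j\in L_1(\R,\K)$.

\emph{The input.} From $\norm{v(t)}_\K=\norm{u(t)}_2\norm{u}_{L_2}$ we get
$\norm{v}_{L_2}=\norm{u}_{L_2}^2$.

\emph{The output.} For each $\tau$ we have
$\int g(\tau+r)u(t-\tau-r)\dd r=x(t)$. Therefore
\[
  \int[h_j(\tau),v(t-\tau)]\dd\tau
  =\int u(t-\tau)^\T g(\tau)^\T\bM_j\,x(t)\dd\tau=y_j(t).
\]

\emph{The transfer function.} As
$\omega\tau+\sigma r=(\omega-\sigma)\tau+\sigma(\tau+r)$ and $g$ is integrable,
the Fourier transform of $H_j(\omega)\in\K$ with respect to $r$ is
\begin{equation}\label{eq:slice}
  \iint\e^{-\iu(\omega\tau+\sigma r)}g(\tau)^\T\bM_j\,g(\tau+r)\dd\tau\dd r
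  =\bG(\iu\omega-\iu\sigma)^\T\bM_j\bG(\iu\sigma)
  =\tG_j(\iu\sigma,\iu\omega-\iu\sigma).
\end{equation}
By Parseval's theorem, $\sup_\omega\norm{H_j(\omega)}_\K=\gamma_j$.

Lemma~\ref{lem:linear} now reads
$\norm{y_j}_{L_2}\le\gamma_j\norm{u}_{L_2}^2$. Square and sum over $j$.
\end{proof}

\begin{remark}
It is noted in \cite[Rem.~2.4]{Hil26} that the bound generally differs from the
$\Hinf$-norm of the associated univariate transfer function. The proof explains
why. That transfer function consists of the values $H_j(\omega)(0)$, so it
describes the channel of lag zero alone, whereas $\gamma_j$ is the $\Hinf$-norm
over all channels.
\end{remark}

\begin{remark}
The Cauchy--Schwarz inequality is still used, inside Lemma~\ref{lem:linear}.
After a Fourier transform in $r$ it becomes the anti-diagonal estimate of
\cite{Hil26,Tao01}, which is why the constants agree. The saving is that the
spectrum of a product of signals never has to be computed, and that no estimate
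has to be added to the linear one.
\end{remark}

\section{Computation of the semi-inner product by Sylvester equations}
\label{sec:sylvester}

Two systems, such as a model and its reduction, are compared in \cite{Hil26}
through the polarized form of the integral in \eqref{eq:bound}.

\begin{definition}[{\cite[Def.~3.1]{Hil26}}]\label{def:inner}
For $k=1,2$, consider a system \eqref{eq:quad} with $m$ inputs, $p$ outputs,
matrices $\bA_k,\bB_k,\bM_{k,j}$ and bivariate transfer functions $\tG_{k,j}$.
For $\omega\in\R^p$, put
\[
  \langle\tG_1,\tG_2\rangle_\omega\coloneqq\sum_{j=1}^p\int
  \tr\Bigl(\tG_{1,j}(\iu\sigma,\iu\omega_j-\iu\sigma)\,
  \tG_{2,j}(\iu\sigma,\iu\omega_j-\iu\sigma)^\herm\Bigr)\dd\sigma.
\]
\end{definition}

The following is \cite[Thm.~3.3]{Hil26}. Our matrices $\calY_{k,j}$ and $\calQ$
are the negatives of those used there.

\begin{theorem}[Hillebrecht]\label{thm:sylvester}
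If the $\bA_k$ are Hurwitz and the $\bM_{k,j}$ are symmetric, then
\[
  \langle\tG_1,\tG_2\rangle_\omega
  =4\pi\sum_{j=1}^p
  \tr\bigl(\bB_1^\T\calY_{1,j}\,\calQ\,\calY_{2,j}^\herm\bB_2\bigr),
\]
where $\calY_{k,j}$ and $\calQ$ are the unique solutions of
\[
  (\bA_k^\T-\iu\omega_j\bI)\calY_{k,j}+\calY_{k,j}\bA_k=-\bM_{k,j},
  \qquad
  \bA_1\calQ+\calQ\bA_2^\T=-\bB_1\bB_2^\T.
\]
\end{theorem}

Recall that for Hurwitz matrices $F_1,F_2$, the equation $F_1X+XF_2=-W$ has the
unique solution
\begin{equation}\label{eq:integral}
  X=\int_0^\infty\e^{F_1\tau}W\e^{F_2\tau}\dd\tau.
\end{equation}
Indeed, differentiating the integrand shows that $X$ is a solution, so the map
$X\mapsto F_1X+XF_2$ is onto and hence bijective. With this formula we can
evaluate $H_j$ explicitly.

\begin{proposition}\label{prop:H}
Consider \eqref{eq:quad} with $\bA$ Hurwitz and $\bM_j$ symmetric. For
$\omega\in\R$, let $\calY_j(\omega)$ be the solution of
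$(\bA^\T-\iu\omega\bI)X+X\bA=-\bM_j$. Then, for $r\ge0$,
\[
  H_j(\omega)(r)=\bB^\T\calY_j(\omega)\,\e^{\bA r}\bB,\qquad
  H_j(\omega)(-r)=\e^{-\iu\omega r}\bigl(H_j(\omega)(r)\bigr)^\T.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:lift},
$H_j(\omega)(\pm r)=\int\e^{-\iu\omega\tau}g(\tau)^\T\bM_j\,g(\tau\pm r)\dd\tau$.
For the upper sign, insert $g(\tau+r)=\e^{\bA\tau}\e^{\bA r}\bB$, valid for
$\tau\ge0$, and use \eqref{eq:integral}. For the lower sign, replace $\tau$ by
$\tau+r$ and use $\bM_j=\bM_j^\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sylvester}]
Let $f_{k,j}\in\K$ be the function $H_j(\omega_j)$ of the $k$-th system.
Equation \eqref{eq:slice} and Parseval's theorem give
\[
  \langle\tG_1,\tG_2\rangle_\omega
  =2\pi\sum_{j=1}^p\int\tr\bigl(f_{1,j}(r)f_{2,j}(r)^\herm\bigr)\dd r.
\]
By Proposition~\ref{prop:H}, the integrand is even in $r$, and for $r\ge0$ it is
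\[
  \tr\bigl(\bB_1^\T\calY_{1,j}\,
  \e^{\bA_1r}\bB_1\bB_2^\T\e^{\bA_2^\T r}\,\calY_{2,j}^\herm\bB_2\bigr).
\]
By \eqref{eq:integral}, the factor $\e^{\bA_1r}\bB_1\bB_2^\T\e^{\bA_2^\T r}$
has integral $\calQ$ over $[0,\infty)$.
\end{proof}

\begin{remark}
If the two systems coincide, $\calQ$ is the controllability Gramian. Writing
$\calQ=\bL\bL^\T$ with $\bL$ real, we obtain
\begin{equation}\label{eq:finite}
  \gamma_j=\sqrt2\,\sup_{\omega\in\R}\norm{\bB^\T\calY_j(\omega)\bL}_F.
\end{equation}
The vectorization of $\bB^\T\calY_j(\omega)\bL$ is
$(\bL^\T\otimes\bB^\T)
(\iu\omega\bI-\bI\otimes\bA^\T-\bA^\T\otimes\bI)^{-1}\vecc(\bM_j)$.
Thus $\gamma_j/\sqrt2$ is also the $\Hinf$-norm of a stable single-input \LTI\
system with $n^2$ states.
\end{remark}

\begin{remark}\label{rem:psd}
If $\bM_j$ is positive semidefinite, the supremum defining $\gamma_j$ is attained
at $\omega=0$. To see this, put
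$\Phi(\sigma)\coloneqq\bM_j^{1/2}\bG(\iu\sigma)\bG(\iu\sigma)^\herm\bM_j^{1/2}$.
Since $\bG(-\iu\sigma)^\T=\bG(\iu\sigma)^\herm$, the integral in
\eqref{eq:bound} equals $\int\tr(\Phi(\sigma-\omega)\Phi(\sigma))\dd\sigma$. By
the Cauchy--Schwarz inequality, this is at most
$\int\norm{\Phi(\sigma)}_F^2\dd\sigma$, its value at $\omega=0$.
\end{remark}

\section{Linear, quadratic and bilinear outputs}
\label{sec:full}

We return to \eqref{eq:full}. In terms of the input $v$ from \eqref{eq:lift}, a
bilinear output term is a direct feedthrough.

\begin{theorem}\label{thm:full}
Let $\bA$ be Hurwitz. For every $u\in L_2([0,\infty),\R^m)$, the output of
\eqref{eq:full} satisfies
\[
  \norm{y}_{L_2}\le
  \sup_{\omega\in\R}\norm{\bC\bG(\iu\omega)+\bD}_2\,\norm{u}_{L_2}
  +\Bigl(\gamma+\frac{\beta}{\sqrt2}\Bigr)\norm{u}_{L_2}^2,
\]
where $\gamma,\beta\ge0$ are given by
\[
  \gamma^2\coloneqq\sum_{j=1}^p\gamma_j^2,\qquad
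  \beta^2\coloneqq\frac1{2\pi}\sum_{j=1}^p
  \int\norm{\bR_j\bG(\iu\sigma)}_F^2\dd\sigma.
\]
\end{theorem}

\begin{proof}
Put $z_j(t)\coloneqq u(t)^\T\bR_jx(t)=[\bR_jg,v(t)]$ and
$E(t)\coloneqq\int_0^t\norm{u(\tau)}_2^2\dd\tau$. As $g$ vanishes at negative
lags, for almost every $t\ge0$ we have
\[
  |z_j(t)|^2\le\norm{\bR_jg}_\K^2\int_0^\infty\norm{v(t)(r)}_F^2\dd r
  =\norm{\bR_jg}_\K^2\,\dot E(t)E(t).
\]
Now $\int_0^\infty\dot EE\dd t=\frac12\norm{u}_{L_2}^4$, and
$\sum_j\norm{\bR_jg}_\K^2=\beta^2$ by Parseval's theorem. Hence
$\norm{z}_{L_2}\le\beta\norm{u}_{L_2}^2/\sqrt2$. The linear part $\bC x+\bD u$
has transfer function $\bC\bG+\bD$, so Parseval's theorem bounds it by the first
term of the claim. Theorem~\ref{thm:main} bounds the quadratic part, and the
triangle inequality combines the three estimates.
\end{proof}

\begin{remark}
Theorems~4.1 and~6.1 of \cite{Hil26} follow; they have $\beta$ in place of
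$\beta/\sqrt2$.
\end{remark}

\section{Example}
\label{sec:example}

As a check on the constants, we evaluate the bound exactly for the system in
\cite[Sec.~7]{Hil26}, where $m=p=1$ and
\[
  \bA=\begin{bmatrix}-1&2&0\\-1&-2&1\\0&-3&-4\end{bmatrix},\qquad
  \bB=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad \bM_1=\bI.
\]
By Remark~\ref{rem:psd}, only $\omega=0$ is needed. The two matrix equations have
the solutions
\[
  \calY_1(0)=\frac1{722}
  \begin{bmatrix}278&83&16\\83&259&3\\16&3&91\end{bmatrix},\qquad
  \calQ=\frac1{1444}
  \begin{bmatrix}578&-72&320\\-72&21&-30\\320&-30&203\end{bmatrix}.
\]
Formula \eqref{eq:finite} gives
$\gamma_1^2=2\,\bB^\T\calY_1(0)\calQ\calY_1(0)\bB=68379575/722^3$. Thus
$\gamma_1\approx0.4262$, in agreement with the value $0.43$ reported in
\cite{Hil26}.

\section{Conclusion}
\label{sec:conclusion}

For a stable system started at rest, an output quadratic in the state depends
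linearly and time-invariantly on the lagged products of the input. Hillebrecht's
anti-diagonal bound is the $\Hinf$ estimate for this linear map, applied to each
output component. Evaluating the transfer function of the map yields her
Sylvester formula, and adding a feedthrough accounts for bilinear terms. We have
not studied whether the finite-dimensional expression \eqref{eq:finite} leads to
a reduction method that preserves the \LQO\ structure.

\end{document}
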